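# A restricted memory level method with relaxed strong convexity, and the complexity of minimization over simplices and spectahedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present a level method for Lipschitz convex minimization which stores at most $m+1$ linear inequalities and whose worst-case number of oracle calls can be reduced by increasing $m$. Its prox-function has to reach the required modulus of strong convexity only after a quadratic form is added. The form is paid for by memory, through a log-determinant.

Let $M=L^2/\epsilon^2$, where $\epsilon$ is the accuracy and $L$ is the Lipschitz constant in the $\ell_1$ or trace norm. With matching lower bounds, the method determines the complexity of deterministic first-order minimization over the simplex and over spectahedra with equal diagonal blocks. In ambient dimension $d\ge2$ and for $M\ge256$, this complexity is of order $M\ln(1+d/M)+d\ln(1+M/d)$. As $M\to\infty$, it equals $(2+o(1))M\ln(n/M)$ on the simplex in $\mathbf R^n$ if $n/M\to\infty$. It equals $(2+o(1))M\ln(n/\sqrt M)$ on the $n\times n$ spectahedron if $M\le n^\alpha$ with fixed $\alpha<2$. All bounds count oracle calls. A step involves an integral, whose arithmetic cost we do not estimate.

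## 1 Introduction

Consider the problem

$$\min\{f(x):x\in X\},\tag{1}$$

where $X$ is convex and compact, and $f$ is convex, $L$-Lipschitz in a norm $\|\cdot\|$, and given by a first-order oracle. Throughout, $M=L^2/\epsilon^2$.

The NERML method of Ben-Tal and Nemirovski [3] carries the level methods of [14, 11] over to non-Euclidean geometry. By their main result [3, Theorem 2.1], it solves (1) to accuracy $\epsilon$ in $O(1)\Omega M/\kappa$ calls. Here $\Omega$ measures the variation of a prox-function $\omega$, and $\kappa$ is its modulus of strong convexity. On the simplex and the spectahedron this gives $O(1)M\ln n$, the order of the mirror descent bound $2M\ln n$. The lower bound quoted in [3] is of order $M$ for $n\ge M$ [16, 2].

Two questions remain: whether the stored cuts can improve the worst-case bound, and what should replace the factor $\ln n$. We answer both. Theorem 2.1 below gives the bound $(2+\eta)\Omega M/\kappa+m$ under a condition on $\omega$ that weakens as the memory $m$ grows. It has the following consequences. In A–C, $X$ is the simplex or a spectahedron with equal diagonal blocks, $d\ge2$ is the ambient dimension, and the norm is the $\ell_1$ or trace norm.

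**A.** For every $m$ above an absolute constant, memory $m$ gives $O(1)M\ln(1+d/m)+m$ calls.

**B.** For $M\ge256$, the best deterministic method needs

$$M\ln(1+d/M)+d\ln(1+M/d)$$

calls, up to absolute constant factors. Our method attains this order with memory $O(1)M$.

**C.** Let $M=n^\alpha$ and $n\to\infty$. The best deterministic method needs $(2+o(1))(1-\alpha)M\ln n$ calls on the simplex, for $0<\alpha<1$. It needs $(2+o(1))(1-\alpha/2)M\ln n$ calls on the full spectahedron, for $0<\alpha<2$.

**D.** If $X$ is the simplex and $L$ refers to the Euclidean norm, then memory $m$ as in A gives $O(1)M\,m^{-1}\ln(1+n/m)+m$ calls.

Later level methods adapt to smoothness and growth [13, 10], but their general bounds do not improve with the bundle size. Memory is known to help for piecewise smooth objectives [22].

For an $\ell_p$-ball and $\ell_q$-Lipschitz objectives with $p<q$, rates optimal up to logarithms were found by Bullins, Guzmán, Martínez-Rubio and Molina [8]. Martínez-Rubio and Guzmán [15] attain them by a level method which keeps all cuts and averages Gaussian perturbations of a prox-point. Their method is the closest to ours. For $p=q=1$ it uses an ordinary prox-point and does not improve on mirror descent.

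For the Euclidean ball, the complexity has order $n\ln(1+M/n)$; see Obozov and Gasnikov [17], whose upper bound also involves a regularized determinant. Klein and Young [12] proved that a logarithmic factor is necessary for Dantzig–Wolfe-type methods when the dimension is large relative to the accuracy. This anticipates the order of our simplex lower bound in that range. We know of no earlier statement of A–D.

Several ingredients are borrowed.

- Compressing the cuts into one inequality comes from [11, 3].
- Our potential is a weighted form of the Wills functional [21]. Weighted centroids that combine cutting planes with mirror descent occur in convex body chasing [7].
- Our prox-function is the Bose–Einstein entropy.
- Replacing $\ln n$ by $\ln(n/m)$ is familiar from discrepancy theory [20, 9]. Our large-scale lower bound is a walk of the partial-colouring kind, combined with the rank count of Pataki [18].
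- The high-accuracy lower bound adapts the classical argument for the cube [16, 6].

Section 2 describes the method and states the main results. Section 3 discusses implementation, and Section 4 treats other norms. The proofs are in the Appendix.

**Notation.** Every $O(1)$ is a positive absolute constant, and $\asymp$ means equality up to such factors.

For $b$ dividing $n$, let $\mathbf S^{n,b}$ be the space of symmetric block-diagonal $n\times n$ matrices with blocks of size $b$, with $\langle x,y\rangle=\mathrm{Tr}(xy)$. Its dimension is $d=n(b+1)/2$. We write $\|x\|_q$ for the $\ell_q$-norm of the singular values, and

$$\Sigma_{n,b}=\{x\in\mathbf S^{n,b}:x\succeq0,\ \mathrm{Tr}\,x=1\},\qquad \Sigma^+_{n,b}=\{x\in\mathbf S^{n,b}:x\succeq0,\ \mathrm{Tr}\,x\le1\}.$$

The case $b=1$ is the simplex, and $b=n$ is the full spectahedron.

## 2 The basic algorithm

### 2.1 The algorithm

**The purpose.** Let $X$ be a nonempty convex compact subset of a Euclidean space $\mathbf E$. At $x\in X$ the oracle returns $f(x)$ and a vector $f'(x)$ with

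$$f(y)\ge f(x)+\langle f'(x),y-x\rangle\quad(y\in X),\qquad |\langle f'(x),h\rangle|\le L\|h\|\quad(h\in\mathrm{Lin}(X-X)).\tag{2}$$

Given $L$ and $\epsilon$, we seek an *$\epsilon$-solution*, that is, a point $x\in X$ with $f(x)\le\min_Xf+\epsilon$.

**The setup.** Let $\omega$ be $C^2$ in a neighbourhood of $X$, with positive definite Hessian $\omega''$ on $X$. Put

$$\Omega=\max_X\omega-\min_X\omega,\qquad V(x,c)=\omega(x)-\omega(c)-\langle\omega'(c),x-c\rangle .$$

Let $\kappa>0$, $D\ge0$ and $\bar\rho\in(0,\infty]$. A *$(\kappa,D,\bar\rho)$-setup* consists of $\omega$ and positive semidefinite operators $B_c$ on $\mathbf E$, $c\in X$, such that

$$\langle(\omega''(x)+B_c)h,h\rangle\ge\kappa\|h\|^2\quad(h\in\mathbf E),\tag{3}$$

$$\ln\det\big(I+\omega''(x)^{-1}B_c\big)\le D\tag{4}$$

whenever $x,c\in X$ and $V(x,c)\le\bar\rho$. Ordinary strong convexity is the case $B_c=0$, $D=0$, $\bar\rho=\infty$.

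**The generic algorithm** has parameters $\eta\in(0,1]$ and $m\in\mathbf N$. With the absolute constant $C_0\ge1$ of Lemma 5.2, set

$$\beta=\frac{\eta M}{6C_0\kappa},\qquad \rho=\frac{\kappa m}{(2+\eta)M}.\tag{5}$$

The run consists of phases, each with a prox-center $c$. The first prox-center is $\operatorname{argmin}_X\omega$.

**A.** A phase starts with the localizer

$$X_0=\{x\in X:\langle\omega'(c),x-c\rangle\ge0\}$$

and builds sets $X_0\supseteq X_1\supseteq\cdots$. Write $Y_t=\{x\in X_t:\omega(x)\le\omega(c)+\rho\}$. Note that $c\in Y_0$.

**B.** Let $A=(\beta B_c)^{1/2}$. For a nonempty convex compact set $Y\subseteq Y_0$ and $e\in\mathbf E$, define

$$\Phi(x,e)=\beta\big(\omega(x)-\omega(c)\big)+\tfrac12\|Ax-e\|_2^2,\qquad \varphi_Y(e)=\min_{x\in Y}\Phi(x,e),$$

and let $x_Y(e)$ be the minimizer. The search point of step $t\ge1$ is

$$x_t=\frac{\int x_Y(e)\exp\{-\varphi_Y(e)\}\,de}{\int \exp\{-\varphi_Y(e)\}\,de},\qquad Y=Y_{t-1}.\tag{6}$$

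It is an average of points of $Y_{t-1}$, so it is feasible.

**C.** Call the oracle at $x_t$. Let $f^{\rm best}$ be the smallest value seen so far in the whole run, and set

$$X_t=\{x\in X_{t-1}:f(x_t)+\langle f'(x_t),x-x_t\rangle\le f^{\rm best}-\epsilon\}.\tag{7}$$

- If $X_t=\emptyset$, stop and return the best point.
- If $X_t\ne\emptyset$ and $Y_t=\emptyset$, discard the stored inequalities and start a new phase with prox-center $\operatorname{argmin}_{X_t}\omega$.
- Otherwise go to step $t+1$.

When $B_c=0$, formula (6) gives the minimizer of $\omega$ on the localizer, as in NERML.

### 2.2 Convergence analysis

**Theorem 2.1.** *Consider a $(\kappa,D,\bar\rho)$-setup. Let $\eta\in(0,1]$ and $m\ge75C_0\eta^{-2}(1+D)$, and suppose that $\rho$ in (5) is at most $\bar\rho$.*

(i) *Each phase makes at most $m$ oracle calls. Hence every localizer is described by at most $m+1$ linear inequalities on $X$.*

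(ii) *The method stops with an $\epsilon$-solution after at most*

$$N(\epsilon)=(2+\eta)\frac{\Omega L^2}{\kappa\epsilon^2}+m\tag{8}$$

*oracle calls.*

Subtracting a linear function from $\omega$ makes $\Omega$ at most $\max_{x,c}V(x,c)$, the quantity used in [3]. So for smooth $\omega$, the choice $B_c=0$ recovers the order of the bound in [3]. The gain is that $B_c$ contributes to $\kappa$ and not to $\Omega$.

### 2.3 Optimality in the standard setups

Let $X\subseteq\Sigma^+_{n,b}$ and $\|\cdot\|=\|\cdot\|_1$. For $k>0$, $\sigma\in(0,1]$ and $\nu\ge0$, define

$$\omega(x)=\mathrm{Tr}\,\phi\Big(x+\frac\sigma nI\Big),\qquad \phi'(u)=\ln\frac{ku}{1+ku}+\nu\ln\frac u2 .\tag{9}$$

For $\nu=0$ this function is curved like the entropy on eigenvalues below $1/k$, and is much flatter on larger ones.

**Proposition 2.1.** *The function (9) satisfies*

$$\Omega\le\ln\Big(1+\frac n{\sigma k}\Big)+\nu\ln\frac{2n}\sigma .\tag{10}$$

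(i) *(Global setup.) For $\nu=0$, the operators $B_c=(k/\sigma)\,\mathrm{Id}$ give a setup with*

$$\kappa=(1+2\sigma)^{-2},\qquad D=2d\ln\Big(1+\frac{2k}{\sigma n}\Big),\qquad\bar\rho=\infty .$$

(ii) *(Local setup.) For $\sigma=\nu\in(0,1/2]$ and $k\ge1$, there are operators $B_c$ giving a setup with*

$$\kappa=(1+6\nu)^{-1},\qquad D=C_\nu k^2\ln(2k),\qquad\bar\rho=\rho_\nu ,$$

*where $C_\nu,\rho_\nu>0$ depend only on $\nu$.*

**Corollary 2.1.** *Let $X\subseteq\Sigma^+_{n,b}$, $\|\cdot\|=\|\cdot\|_1$ and $m\ge150C_0$. With a suitable global setup, the method with memory $m$ needs at most $O(1)M\ln(1+d/m)+m$ calls.*

Let $\mathrm{Compl}$ be the least $N$ such that some deterministic method returns an $\epsilon$-solution within $N$ calls, for every convex $f$ and every oracle obeying (2). No limit is placed on memory or computation.

**Theorem 2.2.** *Let $n\ge2$, $\Sigma_{n,b}\subseteq X\subseteq\Sigma^+_{n,b}$ and $\|\cdot\|=\|\cdot\|_1$.*

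(i) *For all $M\ge256$,*

$$\mathrm{Compl}\asymp M\ln\Big(1+\frac dM\Big)+d\ln\Big(1+\frac Md\Big).\tag{11}$$

*The method of Section 2.1 attains this order with $m\le O(1)M$.*

(ii) *If $b=1$, $M\to\infty$ and $n/M\to\infty$, then*

$$\mathrm{Compl}=(2+o(1))\,M\ln(n/M).$$

(iii) *If $b=n$, $M\to\infty$ and $M\le n^\alpha$ for a fixed $\alpha<2$, then*

$$\mathrm{Compl}=(2+o(1))\,M\ln(n/\sqrt M).$$

When $M\asymp d$, the factor $\ln n$ disappears. The theorem also separates the two geometries, which have the same bound in [3]. At $M=n$ the simplex has complexity of order $n$, while the spectahedron has complexity $(1+o(1))\,n\ln n$.

## 3 Implementation issues

**Cost of a step.** The integral (6) reduces to the range of $B_c$, since the orthogonal component of $e$ contributes a common Gaussian factor. When $B_c\ne0$ it is still more expensive than the auxiliary problems of NERML. We prove no bound on its arithmetic cost and report no experiments. Memory refers to what is kept between calls: the inequalities, the prox-center and the best point. Unlike NERML, the method uses $L$ and $\epsilon$ to choose its search points.

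**Inexact search points.** Suppose the oracle is called at $\tilde x_t\in X$ with $\|\tilde x_t-x_t\|\le\delta$. Use the linearization at $\tilde x_t$ in (7), with level $f^{\rm best}-\epsilon-L\delta$. This cut implies $\langle f'(\tilde x_t),x-x_t\rangle\le-\epsilon$, which is all that the count of steps uses. The method then finds an $(\epsilon+L\delta)$-solution within the bound (8).

## 4 Extensions

The global setup also serves for weaker norms, and there the gain from memory is polynomial.

**Proposition 4.1.** *Let $X\subseteq\Sigma^+_{n,b}$, $\|\cdot\|=\|\cdot\|_q$ with $1\le q\le2$, and $m\ge150C_0$. With a suitable setup, the method with memory $m$ needs at most*

$$O(1)\,M\,(b/m)^{2-2/q}\ln(1+d/m)+m$$

*oracle calls.*

On the simplex with $q=2$, the bound of [3] is at least of order $M$ for every prox-function, because there $\Omega/\kappa$ is at least half the squared diameter. Up to logarithms, Proposition 4.1 passes from this bound to the full-memory rate $L/\epsilon$ of [8, 15] as $m$ grows to $L/\epsilon$.

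We do not prove that the dependence on $m$ in Corollary 2.1 or Proposition 4.1 is necessary. Our lower bounds do not cover randomized methods.

## 5 Appendix: Proofs

### 5.1 Proof of Theorem 2.1

Fix a phase. On $Y_0$ we have $0\le V(x,c)\le\omega(x)-\omega(c)\le\rho$, so (3) and (4) hold on this convex set. For a nonempty convex compact $Y\subseteq Y_0$ put

$$Z(Y)=(2\pi)^{-\dim\mathbf E/2}\int \exp\{-\varphi_Y(e)\}\,de .$$

The next two lemmas treat $\beta>0$ as a free parameter.

**Lemma 5.1.** $\exp\{-\beta\rho\}\le Z(Y)\le\exp\{D\}$.

*Proof.* For a fixed $x\in Y$ we have $\varphi_Y(e)\le\beta\rho+\frac12\|Ax-e\|_2^2$. This gives the left inequality.

Let $\psi=\beta(\omega-\omega(c))$ and

$$y(\xi)=\operatorname*{argmin}_{x\in Y}\{\psi(x)-\langle\xi,Ax\rangle\},\qquad F(\xi)=\xi+Ay(\xi).$$

By compactness, $\psi$ is strongly convex on $X$ in the Euclidean norm, so $y$ and $F$ are Lipschitz. Comparing optimality conditions gives

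$$x_Y(F(\xi))=y(\xi),\qquad y(e-Ax_Y(e))=x_Y(e).$$

Thus $F$ is a bijection of $\mathbf E$, and $\varphi_Y(F(\xi))=\psi(y(\xi))+\frac12\|\xi\|_2^2\ge\frac12\|\xi\|_2^2$. By the change of variables formula for Lipschitz maps, it suffices to show $|\det F'|\le\exp\{D\}$ almost everywhere.

The map $Ay(\xi)$ is the gradient of the convex function $\max_{x\in Y}\{\langle\xi,Ax\rangle-\psi(x)\}$. Hence, for almost every $\xi$, $y$ is differentiable and $S=Ay'(\xi)$ is symmetric positive semidefinite. The optimality conditions at $\xi$ and $\tilde\xi$ give

$$\langle\psi'(y(\tilde\xi))-\psi'(y(\xi)),\,y(\tilde\xi)-y(\xi)\rangle\le\langle\tilde\xi-\xi,\,A(y(\tilde\xi)-y(\xi))\rangle .$$

Let $\tilde\xi\to\xi$ along a direction $v$. With $H=\psi''(y(\xi))$ and $h=y'(\xi)v$, we get $\langle Hh,h\rangle\le\langle v,Sv\rangle$. By Cauchy–Schwarz,

$$\langle v,Sv\rangle^2=\langle Av,h\rangle^2\le\langle AH^{-1}Av,v\rangle\,\langle v,Sv\rangle .$$

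So $0\preceq S\preceq AH^{-1}A$. Therefore $\det(I+S)\le\det(I+H^{-1}A^2)\le\exp\{D\}$ by (4). □

**Lemma 5.2.** *There is an absolute constant $C_0\ge1$ with the following property. If $a=\sqrt{\beta\kappa/M}\le1$ and $Y_t\ne\emptyset$, then*

$$Z(Y_t)\le Z(Y_{t-1})\exp\{-\tfrac12a^2(1-C_0a^2)\}.$$

*Proof.* Write $Y=Y_{t-1}$ and $\varphi=\varphi_Y$. Let $e$ be random with density proportional to $\exp\{-\varphi\}$. Put

$$u(x)=\frac a\epsilon\langle f'(x_t),x-x_t\rangle,\qquad U=u(x_Y(e)).$$

By (6), $\mathbb EU=0$. By (2), $u$ is $\sqrt{\beta\kappa}$-Lipschitz on $X$. By (3), $\Phi(\cdot,e)$ is $\beta\kappa$-strongly convex on $Y$. Hence

$$\Phi(x,e)\ge\varphi(e)+\tfrac12(u(x)-U)^2\qquad(x\in Y).\tag{12}$$

On $Y_t$ we have $u\le-a$. With $\chi(v)=1-\exp\{-v_+^2/2\}$, it follows that

$$Z(Y_t)/Z(Y)\le1-\mathbb E\chi(U+a).\tag{13}$$

*A moment inequality.* The function

$$\tilde\varphi(e,z)=\min_{x\in Y}\{\Phi(x,e)+\tfrac12(u(x)-z)^2\}$$

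is jointly convex. By (12), and by taking $x=x_Y(e)$,

$$\varphi(e)+\tfrac14(U-z)^2\le\tilde\varphi(e,z)\le\varphi(e)+\tfrac12(U-z)^2 .$$

Marginals of log-concave functions are log-concave [19]. So $p(z)=\int\exp\{-\tilde\varphi\}\,de\big/\int\exp\{-\varphi\}\,de$ is log-concave, and

$$\mathbb E\exp\{-(U-z)^2/2\}\le p(z)\le\mathbb E\exp\{-(U-z)^2/4\}.$$

In particular $\sqrt{2\pi}\le\int p\le2\sqrt\pi$. Let $W$ have density $p/\int p$, and let $\zeta$ be standard normal and independent of $U$. The two bounds on $p$ give

$$\mathbb EU^4\le\mathbb E(U+\zeta)^4\le\sqrt2\,\mathbb EW^4,\qquad \mathbb E|W|\le\sqrt2\,\mathbb E|U+\sqrt2\zeta| .$$

Every real random variable with a log-concave density satisfies $\mathbb EW^4\le O(1)(\mathbb E|W|)^4$, by Borell's lemma [5]. Thus, for an absolute constant $C_1$,

$$\mathbb EU^4\le C_1(1+\mu)^4,\qquad\mu=\mathbb E|U| .\tag{14}$$

*The case $\mu\ge1$.* Here $\mathbb EU_+=\mu/2$ and $\mathbb EU_+^2\le4\sqrt{C_1}\,\mu^2$. The Paley–Zygmund inequality gives $\mathrm{Prob}\{U\ge1/4\}\ge1/(64\sqrt{C_1})$. So $\mathbb E\chi(U+a)\ge c_2$ for an absolute constant $c_2>0$.

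*The case $\mu<1$.* Let $l(v)=\chi(a)+\chi'(a)(v-a)$. We claim that

$$\chi(v)\ge l(v)-27a^4v^4\qquad(v\in\mathbf R).$$

For $v\le1$ this follows from the convexity of $\chi$ on $(-\infty,1]$. For $v\ge1$ we have $\chi(v)\ge1/3$. We also have $l(v)\le av$, because $l(0)\le0$ and $\chi'(a)\le a$. If $av\le1/3$, then $l(v)\le\chi(v)$. Otherwise $av\le27a^4v^4$. This proves the claim.

Taking expectations and using $\mathbb EU=0$ and (14), we obtain

$$\mathbb E\chi(U+a)\ge\chi(a)-27a^4\,\mathbb E(U+a)^4\ge\tfrac12a^2-C_3a^4$$

with an absolute constant $C_3$.

Take $C_0=\max\{1,2C_3,1/(8c_2)\}$. Since $\frac12a^2(1-C_0a^2)\le1/(8C_0)\le c_2$, both cases give $\mathbb E\chi(U+a)\ge\frac12a^2(1-C_0a^2)$. Now apply (13). □

*Proof of Theorem 2.1.* (i) By (5), $a^2=\eta/(6C_0)$ and $\beta\rho=a^2m/(2+\eta)$. If step $t$ is executed, then $Y_{t-1}\ne\emptyset$. The two lemmas give

$$(t-1)\,\tfrac12a^2(1-\eta/6)\le D+\beta\rho .$$

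Since $(2+\eta)(1-\eta/6)\ge2+\eta/2$,

$$t\le1+\frac{15C_0D}\eta+\frac m{1+\eta/4}\le1+\frac{15C_0D}\eta+\Big(1-\frac\eta5\Big)m\le m .$$

(ii) A new prox-center $c_+$ satisfies $\omega(c_+)>\omega(c)+\rho$. So there are at most $1+\Omega/\rho$ phases, and at most $m+m\Omega/\rho$ calls. This is (8).

By the optimality of $c_+$, the first localizer of a phase contains the last localizer of the preceding phase. Suppose that at termination some $x\in X$ has $f(x)\le f^{\rm best}-\epsilon$. Since $f^{\rm best}$ never increases, $x$ satisfies every cut (7), and hence lies in every localizer. But the last localizer is empty. □

### 5.2 Proof of Proposition 2.1

Put $y=x+(\sigma/n)I$. Its eigenvalues $y_i$ lie in $[\sigma/n,2]$, and $\mathrm{Tr}\,y\le1+\sigma$. On $(0,2]$ the function $\phi'$ is increasing and nonpositive. Therefore $\phi'(\sigma/n)\le\omega(x)-\omega(0)\le0$, which gives (10).

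Work in an eigenbasis of $y$ that respects the blocks. The Daleckii–Krein formula [4, Chapter V] reads

$$\langle\omega''(x)h,h\rangle=\sum_{i,j}\frac{h_{ij}^2}{\gamma_{ij}},\qquad\frac1{\gamma_{ij}}=\frac{\phi'(y_i)-\phi'(y_j)}{y_i-y_j},$$

with the derivative in place of the quotient when $y_i=y_j$. The logarithmic mean $\mathrm{Lm}(s,t)=(s-t)/\ln(s/t)$ is at most $(s+t)/2$. From (9),

$$\frac1{\gamma_{ij}}=\frac1{\mathrm{Lm}(y_i+ky_iy_j,\;y_j+ky_iy_j)}+\frac\nu{\mathrm{Lm}(y_i,y_j)} .$$

Writing $\bar y_{ij}=(y_i+y_j)/2$, we get

$$\gamma_{ij}\le\bar y_{ij}+ky_iy_j,\qquad\nu\gamma_{ij}\le\mathrm{Lm}(y_i,y_j).\tag{15}$$

In particular,

$$\min(y_i,y_j)\le\sigma/k\ \Longrightarrow\ \gamma_{ij}\le(1+2\sigma)\bar y_{ij}.\tag{16}$$

We use two further facts. First, $\sum_{i,j}\bar y_{ij}g_{ij}^2=\mathrm{Tr}(yg^2)$. Second, if $H\succ0$ and $\langle H^{-1}g,g\rangle\le1/\kappa$ for all $g\in\mathbf S^{n,b}$ with $\|g\|_\infty\le1$, then $\langle Hh,h\rangle\ge\kappa\|h\|_1^2$. This is Cauchy–Schwarz with $g=\mathrm{sign}(h)$.

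**(i)** The operator $(\omega''+B_c)^{-1}$ multiplies the entry $(i,j)$ by at most $\min(\gamma_{ij},\sigma/k)$. This is at most $(1+2\sigma)\bar y_{ij}$, because either (16) applies or $\sigma/k\le\bar y_{ij}$. Hence, for $\|g\|_\infty\le1$,

$$\langle(\omega''+B_c)^{-1}g,g\rangle\le(1+2\sigma)\mathrm{Tr}(yg^2)\le(1+2\sigma)^2 .$$

This proves (3).

The eigenvalues of $(\omega'')^{-1}$ are the $\gamma_{ij}$ with $i\le j$ in a common block. By (15),

$$1+k\gamma_{ij}/\sigma\le(1+ky_i/\sigma)(1+ky_j/\sigma).$$

Each index occurs $b+1$ times in these pairs. By concavity of the logarithm, the left side of (4) is at most

$$(b+1)\sum_i\ln(1+ky_i/\sigma)\le(b+1)\,n\ln\Big(1+\frac{2k}{\sigma n}\Big)=D .$$

**(ii)** Choose $\tau=\tau(\nu)\in(0,1)$ so small that

$$8\tau+4\nu^{-1}e^{1/\nu}\sqrt{6\tau/\nu}\le\nu,\tag{17}$$

and put $\rho_\nu=\nu\tau^2/4$. By (15), $\gamma_{ij}\le\bar y_{ij}/\nu$, so $\omega$ is $(\nu/2)$-strongly convex in $\|\cdot\|_1$. Thus $V(x,c)\le\rho_\nu$ implies $\|x-c\|_1\le\tau$. Fix such $x$ and $c$.

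Let $\bar c=c+(\nu/n)I$. Let $P$ be the spectral projector of $\bar c$ for the eigenvalues at least $\tau/k$, and let $Q=I-P$. The rank $K$ of $P$ is at most $2k/\tau$. Define

$$B_ch=\Lambda\,PhP,\qquad\Lambda=\frac{2k}{\nu\tau}.$$

This operator has rank at most $K^2$, and $\gamma_{ij}\le2/\nu$. So the left side of (4) is at most $K^2\ln(1+2\Lambda/\nu)\le C_\nu k^2\ln(2k)$.

To prove (3), let $\|g\|_\infty\le1$ and $\hat g=g-PgP$. Since $\langle g,h\rangle=\langle\hat g,h\rangle+\langle PgP,PhP\rangle$, Cauchy–Schwarz gives

$$\langle g,h\rangle^2\le\Big(\sum_{i,j}\gamma_{ij}\hat g_{ij}^2+\frac K\Lambda\Big)\langle(\omega''+B_c)h,h\rangle .$$

As $K/\Lambda\le\nu$, it suffices to show that $\sum\gamma_{ij}\hat g_{ij}^2\le1+5\nu$.

Let $w$ be obtained from $y$ by replacing the eigenvalues at most $\nu/k$ with zeros. We claim that

$$\gamma_{ij}\le(1+2\nu)\bar y_{ij}+\nu^{-1}e^{1/\nu}\sqrt{w_iw_j}.\tag{18}$$

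Assume $y_i\ge y_j$.

- If $y_j\le\nu/k$, use (16).
- If $y_i\ge e^{2/\nu}y_j$, then (15) gives $\gamma_{ij}\le y_i/2\le\bar y_{ij}$.
- Otherwise $\gamma_{ij}\le y_i/\nu\le\nu^{-1}e^{1/\nu}\sqrt{w_iw_j}$.

We estimate the contributions of the two terms in (18). In an eigenbasis of $\bar c$, the matrix $\hat g$ is $g$ with some entries replaced by zeros. Hence $\mathrm{Tr}(\bar c\hat g^2)\le\mathrm{Tr}(\bar cg^2)\le1+\nu$. Since $\|\hat g\|_\infty\le2$,

$$\mathrm{Tr}(y\hat g^2)\le1+\nu+4\tau .\tag{19}$$

Next, let $\Pi$ be the projector onto the range of $QwQ$. Its rank is at most $2k/\nu$, and $\Pi\preceq Q$. So

$$\mathrm{Tr}(QwQ)=\mathrm{Tr}(\Pi w)\le\mathrm{Tr}(\Pi y)\le\mathrm{Tr}(\Pi\bar c)+\tau\le3\tau/\nu .$$

For any matrix $G$ with $\|G\|_\infty\le1$,

$$\|w^{1/4}GQw^{1/4}\|_2^2=\mathrm{Tr}\big(G^Tw^{1/2}G\,Qw^{1/2}Q\big)\le\|w^{1/2}\|_2\,\|w^{1/2}Q\|_2\le\sqrt{6\tau/\nu}.$$

Because $\hat g=gQ+(PgQ)^T$, the triangle inequality yields

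$$\sum_{i,j}\sqrt{w_iw_j}\,\hat g_{ij}^2=\|w^{1/4}\hat gw^{1/4}\|_2^2\le4\sqrt{6\tau/\nu}.\tag{20}$$

By (17)–(20), $\sum\gamma_{ij}\hat g_{ij}^2\le(1+2\nu)(1+\nu)+\nu\le1+5\nu$. □

### 5.3 Proofs of Corollary 2.1 and Proposition 4.1

Use the global setup with $\sigma=\eta=1$ and $k=mn/(600C_0d)$. Then $D\le m/(150C_0)$, so Theorem 2.1 applies. By (10), $\Omega\le O(1)\ln(1+d/m)$.

Put $\vartheta=2/q-1$. Proposition 2.1(i), the choice $B_c=k\,\mathrm{Id}$ and Hölder's inequality give

$$\langle(\omega''+B_c)h,h\rangle\ge\big(\tfrac19\|h\|_1^2\big)^{\vartheta}\big(k\|h\|_2^2\big)^{1-\vartheta}\ge\tfrac19k^{2-2/q}\|h\|_q^2 .$$

Since $k\ge m/(600C_0b)$, the bound (8) proves Proposition 4.1. The corollary is the case $q=1$. □

### 5.4 Lower complexity bounds

Here $L=1$, $\|\cdot\|=\|\cdot\|_1$, $n\ge2$ and $X\supseteq\Sigma_{n,b}$. We count the output of a method as its last query. To prove $\mathrm{Compl}\ge T$, it then suffices to answer $T$ queries consistently with a function for which none of them is an $\epsilon$-solution.

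The first lemma is the rank count of [18].

**Lemma 5.3.** *Impose at most $J$ homogeneous linear equations on the symmetric matrices of a given block-diagonal structure. There is a solution $g$ with $\|g\|_\infty\le1$ and $\sum_ir_i^2\le2J$, where $r_i$ is the number of eigenvalues of the $i$-th block of $g$ in $(-1,1)$.*

*Proof.* Take an extreme point $g$ of the set of solutions with $\|g\|_\infty\le1$. The symmetric block-diagonal perturbations supported on the eigenspaces in question form a space of dimension $\sum r_i(r_i+1)/2$. If this exceeded $J$, a nonzero such perturbation would solve the equations, and $g$ would not be extreme. □

**Lemma 5.4.** *Let $0<\theta\le1/8$ and $M\ge4/\theta^2$. For a positive integer $T$ put*

$$\Gamma=\max\Big\{\frac n{3T},\sqrt{\frac{nb}{3T}}\Big\},\qquad K_\theta=\frac{1+\theta}{2(1-\theta)(1-4\theta)^2},\qquad R=\exp\{K_\theta T/M\}.$$

*If $R\le\frac12\theta^{3+1/\theta}\,\Gamma$, then $\mathrm{Compl}\ge T$.*

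*Proof.* Let $J=3T$, $p=1+\theta$ and $s=\epsilon/(1-4\theta)$. Note that $s\le\theta$.

*Step 1: choice of a direction.* Let $z\in\Sigma_{n,b}$ satisfy $\mathrm{Tr}\,z^p\le(R/n)^\theta$. We show that any $J$ homogeneous linear equations on $\mathbf S^{n,b}$ have a solution $g$ with

$$\|g\|_\infty\le1,\qquad\langle g,z^{1/2}gz^{1/2}\rangle\ge1-3\theta .\tag{21}$$

By Hölder's inequality, any $j$ eigenvalues of $z$ sum to at most $(jR/n)^{\theta/p}$. By the assumption on $R$,

$$\text{any set of at most }2n/(\theta^2\Gamma)\text{ eigenvalues of }z\text{ has sum at most }\theta.\tag{22}$$

Let $r=\lceil\sqrt{Jb/n}\,\rceil$. Since $\Gamma>1$, we have $J<nb$ and $r\le b$. Also $r-1\le(r-1)^2\le Jb/n$. Therefore

$$\max\{J/r,\ (r-1)n/b\}\le\min\{J,\sqrt{Jn/b}\,\}=n/\Gamma .\tag{23}$$

In each block, order the eigenvectors of $z$ by decreasing eigenvalue. Split them into consecutive groups of $r$, dropping an incomplete last group. Let $\mu_i$ be the least eigenvalue in group $i$.

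Then $r\mu_i$ is at least the sum of $\mu_i$ and the next $r-1$ eigenvalues of its block, with missing ones counted as zero. These sums cover all but the $r-1$ largest eigenvalues of every block. By (22) and (23),

$$1-\theta\le\sum_ir\mu_i\le1 .$$

Apply Lemma 5.3 to the matrices that are block-diagonal with respect to the groups and vanish on the dropped eigenvectors. The groups with $r_i>\theta r$ contain at most $2J/(\theta^2r)$ eigenvalues of $z$. By (22) and (23), they contribute at most $\theta$ to $\sum r_i\mu_i$. The other groups contribute at most $\theta\sum r\mu_i\le\theta$. If $g^{(i)}$ denotes the part of $g$ on group $i$, then

$$\langle g,z^{1/2}gz^{1/2}\rangle\ge\sum_i\mu_i\|g^{(i)}\|_2^2\ge\sum_i\mu_i(r-r_i)\ge1-3\theta .$$

*Step 2: the resisting oracle.* Start with $z_0=I/n$. On receiving the query $x_t$, $t\le T$, put $z=z_{t-1}$. Choose $g_t$ satisfying (21) and the $2t+1\le J$ equations

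$$\begin{aligned}&\langle g_t,x_i-z\rangle=0\quad(i\le t),\\&\langle g_i,z^{1/2}g_tz^{1/2}\rangle=0\quad(i<t),\\&\mathrm{Tr}(zg_t)=\mathrm{Tr}(z^pg_t)=0.\end{aligned}\tag{24}$$

Set

$$z_t=z^{1/2}(I-sg_t)z^{1/2}\in\Sigma_{n,b},\qquad h_t(x)=\langle g_t,x-z_{t-1}\rangle .$$

Answer with the value of $\max_{i\le t}h_i$ at $x_t$ and the gradient of an active term.

We must check that Step 1 remains applicable. The Araki–Lieb–Thirring inequality [1] states that $\mathrm{Tr}(z^{1/2}vz^{1/2})^p\le\mathrm{Tr}(z^pv^p)$ for $z,v\succeq0$ and $p\ge1$. Taylor's formula gives

$$(I-sg_t)^p\preceq I-psg_t+\frac{p\theta s^2}{2(1-s)}I\preceq I-psg_t+\frac{\theta K_\theta}MI .$$

With the last equation of (24), we get $\mathrm{Tr}\,z_t^p\le(1+\theta K_\theta/M)\,\mathrm{Tr}\,z_{t-1}^p$. Since $\mathrm{Tr}\,z_0^p=n^{-\theta}$, it follows that $\mathrm{Tr}\,z_t^p\le(R/n)^\theta$ for all $t\le T$.

*Step 3: the objective.* Let $f=\max_{t\le T}h_t$. By (24), $h_i(x_t)=0$ for $i\ge t$. Hence all answers are valid for $f$, and $f(x_t)\ge0$.

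Again by (24), $g_t$ is orthogonal to every increment $z_i-z_{i-1}$ with $i>t$. So

$$h_t(z_T)=\langle g_t,z_t-z_{t-1}\rangle\le-s(1-3\theta)<-\epsilon .$$

Thus $\min_Xf<-\epsilon$, and no query is an $\epsilon$-solution. □

**Lemma 5.5.** *If $M\ge512d$, then $\mathrm{Compl}\ge\frac d{72}\big\lfloor\log_8\sqrt{M/(8d)}\big\rfloor$.*

*Proof.* *Reduction to a cube.* If $b<n$, choose two disjoint families of $\lfloor n/(2b)\rfloor$ blocks. If $b=n$, choose two disjoint principal submatrices of size $\lfloor n/2\rfloor$. Let $\pi(x)$ be the difference of the two chosen parts of $x$.

This maps into a space $\mathbf S^{n',b'}$ with $n'\ge n/3$ and $b'\ge b/3$, and it does not increase $\|\cdot\|_1$. The image of $\Sigma_{n,b}$ contains every $v$ with $\|v\|_1\le1$. Indeed, take the two parts to be $v_++\lambda I$ and $v_-+\lambda I$, with $\lambda\ge0$ chosen to make the trace one.

Let $r=\lceil n'b'/8\rceil$. Apply Lemma 5.3 repeatedly, each time with $J\le n'b'/8$ orthogonality conditions. Each time $\sum r_i\le\sqrt{2Jn'/b'}\le n'/2$. We obtain orthogonal $g_1,\dots,g_r\in\mathbf S^{n',b'}$ with $\|g_i\|_\infty\le1$ and $\|g_i\|_2^2\ge n'/2$. In particular $d/72\le r\le d$.

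The map $w(x)=(\langle g_i,\pi(x)\rangle)_{i\le r}$ is 1-Lipschitz into $\ell_\infty^r$. For $w\in\mathbf R^r$, the matrix $v=\sum w_ig_i/\|g_i\|_2^2$ has $\langle g_i,v\rangle=w_i$ and

$$\|v\|_1\le\sqrt{n'}\,\|v\|_2\le\sqrt{2r}\,\|w\|_\infty .$$

So $w(X)$ contains the cube of radius $R_0=(2r)^{-1/2}$ centered at the origin. We construct the objective as a function of $w$.

*The resisting oracle.* Let $S=\lfloor\log_8(R_0/(2\epsilon))\rfloor\ge1$. We use $S$ rounds of $r$ queries each. Put

$$\lambda_j=2^{1-j},\quad R_j=3\cdot4^{-j}R_0,\quad z^1=0,\quad l_1=0,\quad l_{j+1}=l_j-\tfrac12\lambda_jR_j .$$

For a query $\bar w$ of round $j$, pick the coordinate $i$, not yet used in this round, with the largest $|\bar w_i-z^j_i|$. Set $z^{j+1}_i=z^j_i-R_j\,\mathrm{sign}(\bar w_i-z^j_i)$, where $\mathrm{sign}\,0=1$. Introduce the term

$$l_j-\lambda_jR_j+\lambda_j|w_i-z_i^{j+1}| ,$$

and answer for the maximum of all terms introduced so far.

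At $\bar w$ the new term equals $l_j+\lambda_j|\bar w_i-z_i^j|$, which is at least the value there of every later term of the round. So the reported value is at least $\max\{l_j,G_j(\bar w)\}$, where

$$G_j(w)=l_j-\lambda_jR_j+\lambda_j\|w-z^{j+1}\|_\infty$$

is the maximum of the terms of round $j$. Moreover,

$$G_{j+1}(w)\le l_{j+1}+\lambda_{j+1}\|w-z^{j+1}\|_\infty=\tfrac12\big(l_j+G_j(w)\big).$$

Thus $\max\{l_j,G_j\}$ is nonincreasing in $j$. All answers are therefore valid for $\max_{j\le S}G_j$, and all reported values are at least $l_S$.

The point $z^{S+1}$ lies in the cube. For every $j\le S$,

$$G_j(z^{S+1})\le l_j-\tfrac23\lambda_jR_j,\qquad l_S\ge l_j-\tfrac47\lambda_jR_j .$$

So every query has error at least $\frac2{21}\lambda_SR_S=\frac47\,8^{-S}R_0>\epsilon$. Hence $\mathrm{Compl}\ge rS$, and the lemma follows from $d/72\le r\le d$. □

### 5.5 Proof of Theorem 2.2

**Upper bounds.** In each case take $m=\lceil75C_0\eta^{-2}(1+D)\rceil$ and apply Theorem 2.1.

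(i) Use the global setup with $\sigma=\eta=1$ and $k=nM/d$. Then $\Omega\le\ln(1+d/M)$ and $m\le O(1)\,d\ln(1+M/d)\le O(1)M$.

(ii) Fix $\eta$, and use the global setup with $\sigma=\eta$ and $k=M$. Then $D\le4M/\eta$, and the number of calls is at most

$$(2+\eta)(1+2\eta)^2M\ln\Big(1+\frac n{\eta M}\Big)+O(1)\eta^{-3}M .$$

Divide by $M\ln(n/M)$, pass to the limit, and then let $\eta\to0$.

(iii) Fix $\nu\le1/2$, and use the local setup with $\eta=\nu$ and $k=\sqrt M/\ln M$. Then $m=o(M)$, so eventually $k\ge1$ and $\rho\le\rho_\nu$. Put $\ell=\ln(n/\sqrt M)$, so that $\ell\ge(1-\alpha/2)\ln n$. By (10),

$$\Omega\le\ell+\nu\ln n+o(\ln n)\le\Big(1+\frac{2\nu}{2-\alpha}+o(1)\Big)\ell .$$

Divide (8) by $M\ell$, pass to the limit, and then let $\nu\to0$.

**Lower bound in (i).** First let $u=d/M$ be at least a large absolute constant $u_0$. Apply Lemma 5.4 with $\theta=1/8$ and $T=\lfloor M\ln u/12\rfloor$. Here $K_\theta<3$, so $R\le u^{1/4}$. Since $nb\ge d$, we have $\Gamma\ge(4u/\ln u)^{1/2}$. The condition of the lemma holds when $u_0$ is large, and $T$ has the order (11) in this range.

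If $M\ge512d$, Lemma 5.5 gives the order $d\ln(M/d)$, which is the order (11) in this range.

In the remaining range $d/u_0\le M\le512d$, the right side of (11) is of order $d$. If $d\ge256u_0$, apply the first case with $d/u_0$ in place of $M$, and note that $\mathrm{Compl}$ is nondecreasing in $M$. Otherwise $d$ is bounded, and it suffices that $\mathrm{Compl}\ge1$. This holds because every point of $X$ has error at least $1/2$ for one of the objectives $-x_{11}$ and $-x_{22}$.

**Lower bounds in (ii) and (iii).** Let $\ell=\ln(n/M)$ in (ii) and $\ell=\ln(n/\sqrt M)$ in (iii). In both cases $\ell\to\infty$. Fix $\theta\le1/8$ and take

$$T=\lfloor(1-\theta)M\ell/K_\theta\rfloor\le2M\ell .$$

Then $\ln R\le(1-\theta)\ell$, and eventually $\ln\Gamma\ge\ell-\ln(6\ell)$. So Lemma 5.4 eventually applies, and

$$\liminf\frac{\mathrm{Compl}}{M\ell}\ge\frac{1-\theta}{K_\theta}.$$

The right side tends to $2$ as $\theta\to0$. □
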